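# A short convergence proof for interior-reflective Newton methods for nonlinear minimization subject to bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Coleman and Li for the interior-reflective Newton method. It rests on one inequality: the diagonal term of their quadratic model bounds the first-order loss caused by any number of reflections. Assume a twice continuously differentiable objective, a compact level set, and their conditions on directions and parameters. Then limit points are first-order points, and nondegenerate limit points satisfy the second-order necessary conditions. A nondegenerate limit point satisfying second-order sufficiency attracts the whole sequence superlinearly. The rate is quadratic under a Lipschitz condition on the Hessian and a bound on the step back from the boundary. The original proof uses both conditions, although its statement omits them. Examples show that neither can be dropped.

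*Keywords:* Box constraints; Interior-point method; Reflective line search; Majorization

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad l\le x\le u, \tag{1.1}$$

where $l<u$ and bounds may be infinite. The feasible box is denoted by $\mathcal F$.

The interior-reflective Newton method of Coleman and Li [2] computes a direction in scaled variables and searches along a path that bounces off the faces of $\mathcal F$. Their main result, [2, Theorem 15], asserts global convergence to first- and second-order points, and local quadratic convergence. Its proof follows the path from breakpoint to breakpoint. The breakpoints are classified by a sign condition and located asymptotically, and sums over the segments are estimated three times [2, Theorem 3, Lemmas 7 and 12, Theorems 13 and 14]. The local analysis also uses a family of auxiliary Newton processes [2, Theorem 11].

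The purpose of this paper is to prove the theorem without any of these steps. Let $R$ be the map that folds $\mathbb R^n$ onto $\mathcal F$, and let $C$ be the diagonal matrix that the method adds to the Hessian. We show that, at every strictly feasible $x$,

$$\nabla f(x)^T\big(R(x+d)-x\big)\le \nabla f(x)^Td+\tfrac12 d^TCd\qquad\text{for all } d\in\mathbb R^n. \tag{1.2}$$

Thus the model already accounts for the reflections. With (1.2), both first-order convergence and acceptance of the unit step follow as in unconstrained minimization. The rate follows because $R$ does not increase the distance to a feasible point. The proof of the main result, Theorem 6, uses only Taylor's theorem and linear algebra. It also shows that, for all but the second-order necessary conditions, constraint-compatibility can be weakened to boundedness of the scaled directions.

The quadratic rate, as printed in [2, Theorem 15], needs two conditions that appear only in its proof. The free rows of the Hessian must be Lipschitz at the solution $x_*$, and the stepsizes must satisfy $1-\alpha_k=O(\|x_k-x_*\|)$. Without either one the claim is false (Section 5). We prove an estimate that gives the quadratic rate with these conditions and a superlinear rate without them.

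Several ingredients come from earlier work. The map $R$ is introduced in [2, Section 3], but the estimates there do not use it. The outline of the line search argument, including the final contradiction in Lemma 4, follows [2], which builds on Goldfarb [5]. The unconstrained unit step argument is classical [4]. Inequality (1.2) comes from the quadratic majorant of the absolute value behind Weiszfeld's method and iteratively reweighted least squares [1,11]. Li [8] related the latter to affine scaling for $l_p$ problems. We have not seen (1.2) itself stated before.

The closest later analyses are those of Heinkenschloss, Ulbrich and Ulbrich [6] and Kanzow and Klug [7]. They change the scaling and obtain local results without nondegeneracy. They restore feasibility by projection, whose role in the rate estimate is played here by $R$. The methods of [3,10] keep the scaling but use other globalizations. We know of no other proof of [2, Theorem 15].

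Sections 2 and 3 describe the scaling and the algorithm and prove (1.2). Section 4 treats first-order convergence, and Section 5 completes the proof. Section 6, which is not needed for Theorem 6, recovers the results of [2] on specific directions. Section 7 concludes.

We write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Subscripts $k$ and $*$ indicate evaluation at $x_k$ and $x_*$, and a subscript $i$ indicates a component. Norms are Euclidean, and $\langle\cdot\rangle$ denotes a span. The letter $K$ stands for positive constants independent of $k$ and $x$. The following assumption of [2] is in force throughout.

**Compactness and smoothness assumption.** The function $f$ is $C^2$ on an open set containing $\mathcal F$, and $\mathcal L=\{x\in\mathcal F: f(x)\le f(x_1)\}$ is compact, where $x_1$ is the starting point.

## 2. The affine scaling transformation

**Definition 1.** For $x\in\mathcal F$, let $b_i=l_i$ if $g_i\ge0$ and $b_i=u_i$ if $g_i<0$. Let $v_i=|x_i-b_i|$ if $b_i$ is finite, and $v_i=1$ otherwise. Put $D=\operatorname{diag}(v_i^{1/2})$ and $\hat g=Dg$.

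A feasible point is a first-order point of (1.1) exactly when $\hat g=0$. The function $\hat g$ is continuous on $\mathcal F$, because $v_i$ is locally bounded and is continuous wherever $g_i\ne0$.

Fix a tolerance $\tau_\epsilon>0$. Let $g_i^+=|g_i|+\tau_\epsilon$ if $|g_i|+v_i^{1/2}\le\tau_\epsilon$, and $g_i^+=|g_i|$ otherwise. Let $E$ be diagonal, with $E_{ii}=g_i^+$ if $b_i$ is finite and $E_{ii}=0$ otherwise. (One may also set $E_{ii}=0$ whenever $g_i=0$. Nothing below changes.) For $x\in\operatorname{int}(\mathcal F)$ define

$$C=D^{-2}E,\qquad \hat M=DHD+E,\qquad \psi(s)=g^Ts+\tfrac12s^T(H+C)s .$$

We write $\hat s=D^{-1}s$, so that $\psi(s)=\hat g^T\hat s+\frac12\hat s^T\hat M\hat s$. When $\hat M$ is positive definite, the Newton step $s^N$ is given by $\hat s^N=-\hat M^{-1}\hat g$.

Given a first-order point $x_*$, let $J=\{i:l_i<x_{*i}<u_i\}$ be the set of free indices and $A$ its complement. Either may be empty. Note that $g_{*i}=0$ for $i\in J$. The point is *nondegenerate* if $g_{*i}\neq0$ for all $i\in A$. At such a point, the second-order necessary condition is that $(H_*)_{JJ}$ be positive semidefinite, and the sufficiency condition is that it be positive definite.

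**Definition 2.** Let $\delta_i(x)=\min(1,x_i-l_i,u_i-x_i)$. A point $x_*\in\mathcal F$ is *sufficiently nondegenerate* if $|g_{*i}|+\delta_i(x_*)^{1/2}>\tau_\epsilon$ for all $i$.

This makes explicit the hypothesis of [2] that $x_*$ is nondegenerate and $\tau_\epsilon$ is small enough. The first lemma describes the scaling near such a point. Free indices are listed first.

**Lemma 1.** *Let $x_*$ be a sufficiently nondegenerate first-order point, and let $x\to x_*$ in $\operatorname{int}(\mathcal F)$. Put $e=x-x_*$, $G=\operatorname{diag}(|g_{*i}|)_{i\in A}$ and $P=D_J(H_*)_{JJ}D_J$.*

(a) *Near $x_*$, we have $v_i=|e_i|$, $E_{ii}=|g_i|$ and $g_ie_i>0$ for $i\in A$, while $E_{ii}\le|g_i|$ for $i\in J$. The matrices $D_J$ and $D_J^{-1}$ are bounded.*

(b) *Up to terms $o(1)$,*

$$DHD=\begin{pmatrix}P&0\\0&0\end{pmatrix},\quad \hat M=\begin{pmatrix}P&0\\0&G\end{pmatrix},\quad D^2H+E=\begin{pmatrix}D_J^2(H_*)_{JJ}&D_J^2(H_*)_{JA}\\0&G\end{pmatrix}.$$

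(c) *If $(H_*)_{JJ}$ is positive definite, then $\liminf\lambda_{\min}(\hat M)>0$. If it has a negative eigenvalue, then $\limsup\lambda_{\min}(\hat M)<0$.*

**Proof.** We have $v_i\ge\delta_i(x)$, and $\delta_i$ is continuous. So near $x_*$, $g_i^+=|g_i|$ for all $i$, and $v_i$ is bounded away from zero for $i\in J$. For $i\in A$ the sign of $g_i$ is constant near $x_*$, and $\hat g_*=0$ forces $b_i=x_{*i}$. This gives (a). Hence $D_A\to0$, $E_A\to G$ and $E_J\to0$, which gives (b). Part (c) follows because $G$ is positive definite and $D_J$, $D_J^{-1}$ are bounded. □

## 3. Reflective line search

The reflective map $R:\mathbb R^n\to\mathcal F$ acts on each coordinate separately. Its component $R_i$ is the identity on $[l_i,u_i]$. It continues in both directions as a continuous piecewise linear function of slope $\pm1$, turning whenever its value reaches a finite bound. The reflective path of [2] from $x$ in the direction $s$ is $\alpha\mapsto R(x+\alpha s)$.

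Since $R_i$ is 1-Lipschitz and fixes $[l_i,u_i]$,

$$|R_i(t)-z|\le|t-z|\qquad\text{for all } t\in\mathbb R,\ z\in[l_i,u_i]. \tag{3.1}$$

In particular, $\|R(y)-z\|\le\|y-z\|$ for all $y\in\mathbb R^n$ and $z\in\mathcal F$. We can now prove the key inequality.

**Lemma 2.** *Let $x\in\operatorname{int}(\mathcal F)$, $d\in\mathbb R^n$ and $p=R(x+d)-x$. Then $\|p\|\le\|d\|$ and*

$$g^Tp\le g^Td+\tfrac12d^TCd .$$

**Proof.** The first claim follows from (3.1). We prove the second one coordinate at a time.

Suppose $b_i$ is finite. Then $g_i(z-b_i)=|g_i|\,|z-b_i|$ for all $z\in[l_i,u_i]$. Apply (3.1) with $z=b_i$, and then the inequality $|t|-v_i\le(t^2-v_i^2)/(2v_i)$, which restates $(|t|-v_i)^2\ge0$:

$$g_ip_i=|g_i|\big(|R_i(x_i+d_i)-b_i|-v_i\big)\le|g_i|\,\frac{(x_i+d_i-b_i)^2-v_i^2}{2v_i}=g_id_i+\frac{|g_i|}{2v_i}d_i^2 .$$

Moreover, $|g_i|/v_i\le C_{ii}$.

If $b_i=-\infty$, then $g_i\ge0$ and $R_i(t)\le t$ for all $t$. If $b_i=+\infty$, then $g_i<0$ and $R_i(t)\ge t$ for all $t$. In both cases $g_ip_i\le g_id_i$. □

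The algorithm uses the trust region subproblem

$$\min_s\{\psi_k(s):\ \|D_k^{-1}s\|\le\Delta_k,\ s\in\langle D_kY_k\rangle\}, \tag{3.2}$$

where $Y_k$ has orthonormal columns. With

$$m_k(\alpha)=\alpha g_k^Ts_k+\tfrac12\alpha^2\min(s_k^TH_ks_k,0),$$

the line search conditions on $\alpha>0$ are

$$f(R(x_k+\alpha s_k))-f(x_k)<\sigma_l\,m_k(\alpha), \tag{3.3}$$

$$f(R(x_k+\alpha s_k))-f(x_k)>\sigma_u\,m_k(\alpha). \tag{3.4}$$

> Fix $0<\sigma_l<\sigma_u<1$, $0<\Delta_l<\Delta_u$, $0<\rho<1$, $\chi>0$ and $x_1\in\operatorname{int}(\mathcal F)$. For $k=1,2,\dots$
>
> 1. Choose $\Delta_k\in[\Delta_l,\Delta_u]$ and a direction $s_k$ with $g_k^Ts_k\le0$. If $\hat M_k$ is positive definite and $\|\hat s_k^N\|\le\Delta_k$, take $s_k=s_k^N$. If $\hat M_k$ is not positive definite, choose $Y_k$ and let $s_k$ solve (3.2).
> 2. Choose $\alpha_k$ satisfying (3.3), with $R(x_k+\alpha_ks_k)\in\operatorname{int}(\mathcal F)$, as follows.
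>    - If $s_k=s_k^N$ and $\alpha=1$ satisfies (3.3), take $\alpha_k=1-\epsilon_k>\rho$. Here $\epsilon_k=0$ unless $R(x_k+s_k)$ is on the boundary, in which case $0<\epsilon_k<\chi\|\hat g_k\|$.
>    - Otherwise, $\alpha_k$ must also satisfy (3.4).
> 3. Set $x_{k+1}=R(x_k+\alpha_ks_k)$.

Fig. 1. The interior-reflective Newton algorithm of [2, Fig. 10].

**Note.** The bound $\alpha_k>\rho$ comes from [2, Fig. 9], of which this algorithm is treated there as a special case. The subspace in (3.2) is printed as $\langle Y_k\rangle$ in [2, Theorem 15], but the proofs there use $\langle D_kY_k\rangle$. As in [2], the results concern an infinite sequence generated by the algorithm.

**Definition 3.** The sequence $\{s_k\}$ is *constraint-compatible* if $\{D_k^{-2}s_k\}$ is bounded. It is *consistent* if $g_k^Ts_k\to0$ implies $\hat g_k\to0$.

## 4. First-order convergence

Both terms of $m_k(\alpha_k)$ are nonpositive. By (3.3), $f(x_k)$ therefore decreases strictly, and the iterates stay in $\mathcal L$. Since $f$ is bounded below on $\mathcal L$, (3.3) also gives

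$$\alpha_kg_k^Ts_k\to0,\qquad \alpha_k^2\min(s_k^TH_ks_k,0)\to0. \tag{4.1}$$

The sequences $g_k$, $D_k$ and $E_k$ are bounded. The Hessian is bounded and uniformly continuous on the convex hull of $\mathcal L$, a compact subset of $\mathcal F$. Note that constraint-compatibility implies boundedness of $\hat s_k=D_k(D_k^{-2}s_k)$.

**Theorem 3.** *Let $\{x_k\}$ be generated by the algorithm in Fig. 1, with $\{s_k\}$ consistent and $\{\hat s_k\}$ bounded. Then $g_k^Ts_k\to0$, $\hat g_k\to0$, and every limit point is a first-order point.*

**Proof.** Both $s_k$ and $s_k^TC_ks_k=\hat s_k^TE_k\hat s_k$ are bounded. By Taylor's theorem and Lemma 2, there is a $K$ such that

$$f(x_{k+1})-f(x_k)\le\alpha_kg_k^Ts_k+K\alpha_k^2,\qquad m_k(\alpha_k)\ge\alpha_kg_k^Ts_k-K\alpha_k^2 .$$

If (3.4) holds, these give $(1-\sigma_u)|g_k^Ts_k|\le2K\alpha_k$. Otherwise $\alpha_k>\rho$. Hence

$$\alpha_k\ge\min\{\rho,\ (1-\sigma_u)|g_k^Ts_k|/(2K)\}$$

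for all $k$, and (4.1) yields $g_k^Ts_k\to0$. Consistency gives $\hat g_k\to0$, and $\hat g$ is continuous. □

## 5. Second-order convergence

We first show that negative curvature in the subspace cannot persist near a nondegenerate limit point.

**Lemma 4.** *Under the assumptions of Theorem 3, let $x_*$ be sufficiently nondegenerate and let $c>0$. There is no subsequence $x_k\to x_*$ along which $s_k$ solves (3.2), $\{s_k\}$ is constraint-compatible, and $\lambda_{\min}(Y_k^T\hat M_kY_k)\le-c$.*

**Proof.** Suppose there is one, and consider large $k$ in it. Choose a unit vector $y\in\langle Y_k\rangle$ with $y^T\hat M_ky\le-c$ and $\hat g_k^Ty\le0$. Since $C_k$ is positive semidefinite,

$$g_k^Ts_k+\tfrac12s_k^TH_ks_k\le\psi_k(s_k)\le\psi_k(\Delta_lD_ky)\le-\tfrac12c\Delta_l^2 .$$

As $g_k^Ts_k\to0$, we get $s_k^TH_ks_k\le-\gamma$ for a fixed $\gamma>0$. By (4.1), $\alpha_k\to0$, so (3.4) holds.

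The point $x_k+\alpha_ks_k$ is feasible. Indeed, $|\alpha_ks_{ki}|\le K\alpha_kv_{ki}$ by constraint-compatibility. For $i\in A$, Theorem 3 and Lemma 1(a) show that $v_{ki}$ is the distance from $x_{ki}$ to its nearer bound. For $i\in J$, that distance stays away from zero while $\alpha_ks_{ki}\to0$.

Thus $x_{k+1}=x_k+\alpha_ks_k$, and Taylor's theorem gives

$$f(x_{k+1})-f(x_k)-\sigma_um_k(\alpha_k)=(1-\sigma_u)m_k(\alpha_k)+o(\alpha_k^2).$$

The right side is negative because $m_k(\alpha_k)\le-\frac12\gamma\alpha_k^2$. This contradicts (3.4). □

Next we examine one Newton step. Let $H_{J\cdot}$ consist of the rows of $H$ with free indices, and put

$$\omega(t)=\max\{\|H_{J\cdot}(x)-H_{J\cdot}(x_*)\|:\ x\in\mathcal F,\ \|x-x_*\|\le t\},$$

with $\omega=0$ if $J$ is empty. Then $\omega(t)\to0$ as $t\to0$.

**Lemma 5.** *Let $x_*$ be a sufficiently nondegenerate first-order point with $(H_*)_{JJ}$ positive definite. For $x\in\operatorname{int}(\mathcal F)$ close enough to $x_*$, with $e=x-x_*\ne0$, the Newton step $s=s^N$ exists and*

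$$\|e+s\|\le K\big(\omega(\|e\|)+\|e\|\big)\|e\| . \tag{5.1}$$

*Moreover, if $\sigma_l<\frac12$, then $\alpha=1$ satisfies (3.3) at $x$.*

**Proof.** By Lemma 1(c), $\lambda_{\min}(\hat M)\ge\mu$ near $x_*$ for some $\mu>0$. Multiplying $\hat M\hat s=-\hat g$ by $D$ gives $(D^2H+E)s=-D^2g$. Therefore

$$(D^2H+E)(e+s)=D^2(He-g+g_*)+(Ee-D^2g_*). \tag{5.2}$$

The matrix on the left has a bounded inverse, by the triangular form in Lemma 1(b). On the right,

$$He-g+g_*=\int_0^1\big(H(x)-H(x_*+te)\big)e\,dt .$$

The free part of this vector has norm at most $2\omega(\|e\|)\|e\|$. Its other components are $O(\|e\|)$, and $D^2$ multiplies them by $v_i=|e_i|$.

For the last term of (5.2) we use Lemma 1(a). Its $i$th component equals $|e_i|(g_i-g_{*i})$ for $i\in A$. For $i\in J$ its modulus is at most $|e_i||g_i|=|e_i||g_i-g_{*i}|$. So this term is $O(\|e\|^2)$, and (5.1) follows.

In particular $\|s\|/\|e\|\to1$ as $x\to x_*$. Let $p=R(x+s)-x$. By (3.1),

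$$\|p-s\|\le\|R(x+s)-x_*\|+\|e+s\|\le2\|e+s\|=o(\|s\|).$$

Taylor's theorem and Lemma 2 now give

$$f(x+p)-f(x)=g^Tp+\tfrac12s^THs+o(\|s\|^2)\le\psi(s)+o(\|s\|^2).$$

For the Newton step, $\psi(s)=\frac12g^Ts$ and $g^Ts=-\hat s^T\hat M\hat s\le-\mu\|\hat s\|^2$. Also $\|s\|=O(\|\hat s\|)$. Finally, $s^THs=\hat s^TDHD\hat s$, so $\min(s^THs,0)=o(\|\hat s\|^2)$ by Lemma 1(b). Hence

$$f(x+p)-f(x)-\sigma_l\big(g^Ts+\tfrac12\min(s^THs,0)\big)\le-\big(\tfrac12-\sigma_l\big)\mu\|\hat s\|^2+o(\|\hat s\|^2),$$

which is negative near $x_*$. □

We can now prove the theorem of Coleman and Li.

**Theorem 6.** *Let $\{x_k\}$ be generated by the algorithm in Fig. 1, with $\{s_k\}$ consistent and constraint-compatible. Suppose there are $\epsilon_{nc},\tau>0$ such that, whenever $\lambda_{\min}(\hat M_k)\le0$,*

$$\lambda_{\min}(Y_k^T\hat M_kY_k)\le\max\big(-\epsilon_{nc},\ \tau\lambda_{\min}(\hat M_k)\big). \tag{5.3}$$

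(a) *All limit points of $\{x_k\}$ are first-order points.*

(b) *At every sufficiently nondegenerate limit point, $(H_*)_{JJ}$ is positive semidefinite.*

(c) *Let $\sigma_l<\frac12$, and let $x_*$ be a sufficiently nondegenerate limit point with $(H_*)_{JJ}$ positive definite. Then $e_k=x_k-x_*\to0$ superlinearly. For all large $k$ we have $s_k=s_k^N$, $\alpha_k=1-\epsilon_k$ and*

$$\|e_{k+1}\|\le\big(K\omega(\|e_k\|)+K\|e_k\|+\epsilon_k\big)\|e_k\| . \tag{5.4}$$

*In particular, $\|e_{k+1}\|=O(\|e_k\|^2)$ provided*

$$\omega(t)=O(t)\qquad\text{and}\qquad\epsilon_k=O(\|e_k\|). \tag{5.5}$$

*Parts* (a) *and* (c) *remain true without* (5.3)*, and with constraint-compatibility replaced by boundedness of $\{\hat s_k\}$.*

**Proof.** Part (a) is Theorem 3.

For (b), suppose $(H_*)_{JJ}$ has a negative eigenvalue. By Lemma 1(c), $\lambda_{\min}(\hat M_k)$ stays below a negative constant along a subsequence $x_k\to x_*$. There $s_k$ solves (3.2), and (5.3) contradicts Lemma 4.

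For (c), note that $e_k\ne0$, since $f(x_k)$ decreases strictly to $f(x_*)$. As $x\to x_*$ we have $\hat g\to0$, and so $\hat s^N\to0$ by Lemma 1(c). By Lemma 5, there is therefore an $r>0$ such that $\|e_k\|\le r$ implies $s_k=s_k^N$ and $\alpha_k=1-\epsilon_k$, with $0\le\epsilon_k\le\chi\|\hat g_k\|$. For such $k$, (3.1) gives

$$\|e_{k+1}\|\le\|e_k+\alpha_ks_k\|=\|\alpha_k(e_k+s_k)+\epsilon_ke_k\|\le\|e_k+s_k\|+\epsilon_k\|e_k\| .$$

With (5.1), this is (5.4). The factor in parentheses in (5.4) tends to zero with $\|e_k\|$, so we may reduce $r$ until that factor is at most $\frac12$. Some iterate satisfies $\|e_k\|\le r$. All later ones then do, and $e_k\to0$ superlinearly. □

The conditions in (c) are those on which the original proof relies. The bound $\sigma_l<\frac12$ is assumed in [2, Theorem 14]. The first part of (5.5) follows from hypothesis (6.5) of [2, Theorem 11]. The second part is used in [2, Theorem 13], having been deduced from $\|\hat g_k\|=O(\|e_k\|)$. When a bound is active, however, only $\|\hat g_k\|=O(\|e_k\|^{1/2})$ holds in general. Lemma 1(a) does give $\|D_k^2g_k\|=O(\|e_k\|)$, so the second part can be enforced by also requiring $\epsilon_k\le\chi\|D_k^2g_k\|$.

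Neither part of (5.5) can be omitted. In both examples below, $x_1>0$ is small, $x_*=0$, and all the other hypotheses hold.

**Example 1.** Let $f(x)=\frac12x^2+|x|^{5/2}$, with no bounds. Unit Newton steps are accepted by Lemma 5, and

$$x_{k+1}=\frac{5x_k^{3/2}}{4+15x_k^{1/2}} .$$

**Example 2.** Let $f(x)=x$ on $[0,\infty)$, with $\tau_\epsilon<1$. Then $\hat M_k=1$, $\hat g_k=x_k^{1/2}$ and $s_k^N=-x_k$. The unit step satisfies (3.3) and lands on the boundary. The admissible choice $\epsilon_k=\frac12\chi x_k^{1/2}$ gives $x_{k+1}=\frac12\chi x_k^{3/2}$.

## 6. Descent directions from subspace trust region subproblems

Coleman and Li apply their theorem to two rules for choosing $s_k$ [2, Corollary 16 and Theorem 21]. The *full space rule* solves (3.2) with $Y_k=I$ at every iteration.

The *two-dimensional rule* [2, Fig. 12] takes the Newton step when Fig. 1 prescribes it. In the other positive definite iterations, it either takes $s_k=-D_k^2g_k$ or solves (3.2) with $\langle Y_k\rangle=\langle\hat g_k,\hat s_k^N\rangle$. The test that decides between these two does not matter here.

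When $\hat M_k$ is not positive definite, the rule selects a unit vector $w_k$ such that $\{D_kw_k\}$ is constraint-compatible and

$$\eta_k:=-w_k^T\hat M_kw_k\ge\min\big(\epsilon_{nc},-\tau\lambda_{\min}(\hat M_k)\big).$$

Let $z_k=D_k\operatorname{sgn}(g_k)/\|D_k\operatorname{sgn}(g_k)\|$, where $\operatorname{sgn}(0)=1$, and let $r_k$ be the sine of the angle between $z_k$ and $w_k$. For a fixed $\tau_2>0$, the rule solves (3.2) with

$$\langle Y_k\rangle=\begin{cases}\langle z_k\rangle&\text{if } r_k<\max(\|\hat g_k\|,\tau_2\eta_k),\\ \langle z_k,w_k\rangle&\text{otherwise.}\end{cases}$$

Let $\chi_M>0$ bound $\|\hat M\|$ on $\mathcal L$. The condition on $\tau_2$ in [2] is $\tau_2<1/(5\chi_M)$.

**Corollary 7.** *Conclusions* (a)–(c) *of Theorem 6 hold for the full space rule, and for the two-dimensional rule with $\tau_2<1/(2\chi_M)$.*

**Proof.** We use the standard optimality conditions for a trust region problem [9]. If $B$ is symmetric and $y$ minimizes $q^Ty+\frac12y^TBy$ over $\|y\|\le\Delta$, then there is a $\lambda\ge0$ such that $B+\lambda I$ is positive semidefinite, $(B+\lambda I)y=-q$, and $\lambda(\Delta-\|y\|)=0$. These conditions imply $\lambda\le\|B\|+\|q\|/\Delta$ and $\|q\|^2\le\|B+\lambda I\|\,|q^Ty|$. Hence every solution of (3.2) satisfies

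$$\|Y_k^T\hat g_k\|^2\le K|g_k^Ts_k| . \tag{6.1}$$

This covers the Newton steps, which solve (3.2) with $Y_k=I$.

If $\hat g_k\in\langle Y_k\rangle$, or if $s_k=-D_k^2g_k$, we obtain $\|\hat g_k\|^2\le K|g_k^Ts_k|$. If $z_k\in\langle Y_k\rangle$, then

$$\|\hat g_k\|^2\le K\sum_iv_{ki}|g_{ki}|\le Kz_k^T\hat g_k\le K|g_k^Ts_k|^{1/2}.$$

So both rules are consistent. Both also have bounded $\hat s_k$, and (a) and (c) follow.

Suppose (b) fails at $x_*$. By Lemma 1(c), there is a subsequence $x_k\to x_*$ with $\lambda_{\min}(\hat M_k)\le-c<0$. We show that a tail of it contradicts Lemma 4.

For the full space rule, only constraint-compatibility needs checking. The optimality conditions give $(E_k+\lambda_kI)s_k=-D_k^2(g_k+H_ks_k)$. For $i\in A$ we have $(E_k)_{ii}\to|g_{*i}|>0$, so $s_{ki}=O(v_{ki})$. For $i\in J$, $v_{ki}$ is bounded away from zero.

For the two-dimensional rule, $\eta_k$ is bounded away from zero. Since $\hat g_k\to0$, the test eventually reads $r_k<\tau_2\eta_k$. Since $E_k$ is positive semidefinite, $c\le\|H_k\|\,\|D_k\|^2$. Thus $\|D_k\operatorname{sgn}(g_k)\|\ge\|D_k\|$ is bounded away from zero, and $\{D_kz_k\}$ is constraint-compatible.

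If $r_k\ge\tau_2\eta_k$, then $w_k\in\langle Y_k\rangle$, and $\hat s_k$ is a combination of $z_k$ and $w_k$ whose coefficients are at most $\Delta_u/r_k\le K$ in modulus. If $r_k<\tau_2\eta_k$, then $\hat s_k$ is a bounded multiple of $z_k$. Since $\|z_k-w_k\|\,\|z_k+w_k\|=2r_k$, we then have

$$z_k^T\hat M_kz_k=-\eta_k+(z_k-w_k)^T\hat M_k(z_k+w_k)\le-(1-2\chi_M\tau_2)\eta_k .$$

So $\{s_k\}$ is constraint-compatible along the subsequence, and $\lambda_{\min}(Y_k^T\hat M_kY_k)$ stays below a negative constant. This contradicts Lemma 4. □

## 7. Concluding remarks

In [2] the matrix $C$ arises from differentiating the scaled optimality conditions. Lemma 2 shows that it also bounds the cost of reflection, which is why the unconstrained arguments carry over. The bound is sharp: in Example 2, equality holds at $d=-2x$.

The proofs use only that each $R_i$ maps into $[l_i,u_i]$ and satisfies (3.1). They therefore apply to any other coordinatewise map with these properties, provided the stepsizes required in Fig. 1 exist. As in [2], only first-order optimality is asserted at degenerate limit points. Methods with fast local convergence at such points are given in [6,7].
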